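# Limits on the correction of coarse-graining errors by reweighting: lower bounds for the Asakura–Oosawa model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the two-level method of Kobayashi, Rohrbach, Scheichl, Wilding and Jack can gain from a better coarse model. For the Asakura–Oosawa mixture, we consider all models with at most $k$-body interactions, of any range and strength. Whenever $k+1$ depletion zones can overlap, we prove that the number of samples needed to estimate all bounded observables grows exponentially with the volume. This holds at every state point, uniformly over the models. For $k=2,3$ we also give an explicit bound on the exponent, as the size ratio approaches the onset of these overlaps. Under a clustering condition, which we verify for dilute colloids, the usual truncated potential attains this bound. In that regime, the sample size required by the published error estimate can be reduced to its square root, to leading exponential order, and no refitting of the potentials reduces it further.

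## I. Introduction

A coarse-grained (CG) model of a complex fluid usually keeps only interactions among a few particles at a time. The resulting errors can be removed by reweighting its samples. Kobayashi *et al.* [1] developed this idea into a two-level (TL) method and applied it to the Asakura–Oosawa (AO) mixture of colloids and polymers. Later work added further levels and proved convergence theorems [2].

The error estimate of Ref. [1] contains the $\chi^2$-divergence between the true and CG distributions. Its authors expected this to grow exponentially with system size; see Ref. [3] for a recent discussion of the same difficulty. Their remedy is a better CG model. At size ratio $q=2/5$, adding a three-body potential made an infeasible calculation accurate.

The limits of this remedy are less clear. Pair potentials are known to have representability problems [4]. For the AO model, the effects of many-body forces on virial coefficients have been computed [5], and the size ratio at which they appear is known rigorously [6]. Potentials can be optimised by minimising a relative entropy [7]. Variational principles describe that quantity for regular classes of interactions [8], and maximum-entropy formulae describe its minimum at a fixed interaction order [9].

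However, relative entropy is only the *mean* of the logarithmic weight. It determines the sample size when this logarithm is concentrated [10], which an arbitrary fitted model does not guarantee. For example, forbidding one very rare event makes the relative entropy infinite but hardly affects a bounded observable. A lower bound for all models must control the weights of *typical* configurations.

Here we prove such a bound. The potentials may have any range, may depend on the state point, box and particle number, and need not be translation invariant. We also identify the quantity that controls the cost near the onset of three- or four-body forces: it is half the sum of the *squares* of the neglected energies.

The proof uses the box-norm inequality from multiparty communication complexity [11], which bounds oscillatory averages. We transfer that bound to positive weights by the three-lines theorem, and apply it to the fluid through an exact decomposition into independent occupation variables. We are not aware of an earlier use of this combination.

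Sec. II recalls the TL method and Sec. III defines the models. Sec. IV states the results, Sec. V proves them, and Sec. VI discusses their scope. Two calculations are deferred to the appendices.

## II. The two-level method

### A. Outline

Let $p_{\rm m}(\mathcal C)$ be the true marginal density of the coarse configuration and $p_{\rm c}(\mathcal C)$ the CG density. Their averages are $\langle\cdot\rangle_{\rm f}$ and $\langle\cdot\rangle_{\rm c}$, and $P_{\rm f}$ denotes probability under $p_{\rm m}$. The exact weight is $w=p_{\rm m}/p_{\rm c}$, which may be infinite. The TL estimate of $\langle A\rangle_{\rm f}$ is

$$
\hat A=\frac1{\mathcal N_{\rm c}}\sum_{i=1}^{\mathcal N_{\rm c}}A(\mathcal C_i')+\frac1{\mathcal N_{\rm f}}\sum_{i=1}^{\mathcal N_{\rm f}}(\hat w_i-1)A(\mathcal C_i),
\qquad
\hat w_i=\frac{\hat W_i}{\mathcal N_{\rm f}^{-1}\sum_j\hat W_j}. \tag{1}
$$

Every sample has distribution $p_{\rm c}$. The positive weights $\hat W_i$ come from Jarzynski integration, and we scale them to have conditional mean $w(\mathcal C_i)$. We study the worst-case root-mean-square error $h$, defined by

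$$
h^2=\sup_{0\le A\le1}\mathbb E\big(\hat A-\langle A\rangle_{\rm f}\big)^2 .
$$

The leading-order estimate of Ref. [1] is also uniform over these observables. It reads $h^2\le 1/\mathcal N_{\rm c}+H_{\rm f}/\mathcal N_{\rm f}$, where $H_{\rm f}$ is the divergence $D_{\chi^2}=\langle w\rangle_{\rm f}-1$ plus a contribution from noise in the weights.

### B. General properties

Two elementary bounds relate $h$ to typical weights. Both follow Chatterjee and Diaconis [10].

Fix $\Theta>0$ and let $A$ be the indicator of $w>\Theta$, so that $\langle A\rangle_{\rm c}\le1/\Theta$. The second sum in (1) vanishes except with probability $\mathcal N_{\rm f}/\Theta$, and the first has mean at most $1/\Theta$. Hence

$$
h\ge 1-P_{\rm f}(w\le\Theta)-\frac{\mathcal N_{\rm f}+1}{\Theta}. \tag{2}
$$

This holds for correlated samples, for any $\mathcal N_{\rm c}$, and for any method of computing the weights.

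Conversely, suppose that the samples, with their weights, are independent and that

$$
\mathbb E[\hat W^2\mid\mathcal C]\le\kappa\, w(\mathcal C)^2 . \tag{3}
$$

Split $\mathcal N_{\rm f}^{-1}\sum_i\hat W_iA(\mathcal C_i)$ according to whether $w(\mathcal C_i)\le\Theta$. The part with $w\le\Theta$ has variance at most $\kappa\Theta/\mathcal N_{\rm f}$. The mean absolute error of the whole sum is therefore at most

$$
\epsilon_\Theta=2P_{\rm f}(w>\Theta)+(\kappa\Theta/\mathcal N_{\rm f})^{1/2}.
$$

The same bound holds with $A=1$. The ratio of these two sums lies in $[0,1]$, so it has mean absolute error at most $2\epsilon_\Theta$. Including the two unweighted averages in (1) gives

$$
h\le(2\epsilon_\Theta)^{1/2}+\mathcal N_{\rm c}^{-1/2}+\mathcal N_{\rm f}^{-1/2}. \tag{4}
$$

## III. Asakura–Oosawa model system

### A. Fine-grained system

We set the colloid diameter and $k_{\rm B}T$ to one. The box is periodic with side $L\ge8$, and the size ratio satisfies $0<q\le1$. A state point consists of a colloid activity $z>0$ and a reservoir polymer volume fraction $\eta>0$. The reservoir number density is $\zeta=6\eta/(\pi q^3)$.

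A configuration $\mathcal C$ is a set of $N$ colloid centres. A set is *admissible* if all its distances are at least one. Integrals over sets of $j$ points always include the factor $1/j!$, and $d\mathcal C$ includes a sum over $N$.

A colloid at $x$ excludes polymers from the open ball $B_x$ of radius $R=(1+q)/2$. Integrating out the ideal polymers gives, on admissible configurations,

$$
p_{\rm m}(\mathcal C)\propto z^N\exp\Big(-\zeta\Big|\bigcup_{x\in\mathcal C}B_x\Big|\Big). \tag{5}
$$

In particular,

$$
p_{\rm m}(\mathcal C\cup D)\le z^{|D|}p_{\rm m}(\mathcal C), \tag{6}
$$

so the correlation functions $\rho(D)=\int p_{\rm m}(\mathcal C\cup D)\,d\mathcal C$ are at most $z^{|D|}$. Inclusion–exclusion expands the energy as

$$
\zeta\Big|\bigcup_{x\in\mathcal C}B_x\Big|=\sum_{\emptyset\ne T\subseteq\mathcal C}(-1)^{|T|+1}v(T),
\qquad v(T)=\zeta\Big|\bigcap_{x\in T}B_x\Big|. \tag{7}
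$$

### B. Coarse-grained models

Fix $k\ge2$ and write $r=k+1$. A *$k$-body model* is any probability density of the form

$$
p_{\rm c}(\mathcal C)=\prod_{T\subseteq\mathcal C,\ |T|\le k}\phi_N(T), \tag{8}
$$

where the $\phi_N$ are measurable functions with values in $[0,\infty)$. They may depend on $N,L,q,z,\eta$. Zeros are allowed, and the factor $\phi_N(\emptyset)$ permits any distribution of $N$.

The *truncated model* keeps the hard core and the terms of (7) with $|T|\le k$.

A *cluster* is an admissible set $T$ of $r$ points with $v(T)>0$. Clusters exist precisely when $q$ exceeds a geometrical threshold $q_k$, so the truncated model is exact for $q\le q_k$. The first values are classical (see Appendix A):

$$
q_2=\tfrac2{\sqrt3}-1\approx0.155,\qquad q_3=\sqrt{\tfrac32}-1\approx0.225,\qquad q_4=\sqrt2-1\approx0.414 .
$$

## IV. Results

### A. Fixed size ratio

**Theorem 1.** *Fix $k\ge2$, $q_k<q\le1$ and $z,\eta>0$. There are $c>0$ and $L_0$ such that every $k$-body model in a box with $L\ge L_0$ satisfies*

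$$
\int\sqrt{p_{\rm m}\,p_{\rm c}}\;d\mathcal C\le e^{-cL^3}. \tag{9}
$$

*Consequently $1+D_{\chi^2}\ge e^{2cL^3}$, and $h\ge1-3e^{-cL^3/2}$ whenever $\mathcal N_{\rm f}\le e^{cL^3/2}$.*

No assumption is made about the phase of the system, so critical points and phase coexistence are included.

The ratios $q=1/4$ and $q=2/5$ studied in Ref. [1] both lie between $q_3$ and $q_4$. At these ratios, every model with two- and three-body terms has exponential cost, whereas the truncated four-body model is exact.

### B. Onset of many-body forces

Now take $k\in\{2,3\}$, fix $z,\eta>0$, and write $q=q_k+\delta$. Define

$$
s=\delta^{\nu}L^3,\qquad \nu=8\ \ (k=2),\qquad \nu=12\ \ (k=3).
$$

The *onset limit* means $\delta\downarrow0$ with $s/\log L\to\infty$. The relevant property of a configuration is

$$
\Gamma(\mathcal C)=\sum_{T\subseteq\mathcal C,\ |T|=k+1}v(T)^2 .
$$

**Theorem 2.** *In the onset limit, at every state point and for every $\epsilon>0$,*

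$$
\sup_{k\text{-body models}}P_{\rm f}\Big(\log w\le\tfrac12\Gamma-\epsilon s\Big)\to0. \tag{10}
$$

*There is $c>0$ such that $P_{\rm f}(\Gamma\ge cs)\to1$. Moreover,*

$$
\langle\Gamma\rangle_{\rm f}=\big[K_k\zeta^2\rho_*+o(1)\big]s,\qquad
K_2=\frac{27\pi^2}{350},\quad K_3=\frac{16\sqrt2\,\pi^2}{385}. \tag{11}
$$

*Here $\rho_*$ is the correlation function of $k+1$ colloids in mutual contact, averaged over orientations, at the given $q$ and $L$.*

By (2), an accurate calculation in this limit needs $\log\mathcal N_{\rm f}$ at least of order $\delta^8L^3$ with pair potentials, and $\delta^{12}L^3$ with three-body potentials.

### C. Optimal sample size

For the matching upper bound we assume decay of correlations. Let $p_0$ be the truncated model and define

$$
U=(-1)^{k+1}\sum_{T\subseteq\mathcal C,\ |T|=k+1}v(T),\qquad p_t\propto p_0\,e^{tU}\quad(0\le t\le2).
$$

For small $\delta$ we have $p_1=p_{\rm m}$. Let $\rho_t$ be the correlation functions of $p_t$. The *clustering condition* is

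$$
\int\big|\rho_t\big(T\cup(T'+y)\big)-\rho_t(T)\rho_t(T')\big|\,dy\le\text{const}, \tag{12}
$$

uniformly over clusters $T,T'$, over $t\in[0,2]$, over $L$, and over small $\delta$. Appendix B verifies it for dilute colloids, specifically for $z\le1/100$ and any $\eta$.

**Theorem 3.** *Let $k\in\{2,3\}$, assume (12), and set $\mathcal N_*=\exp(\langle\Gamma\rangle_{\rm f}/2)$. For fixed $\epsilon\in(0,1)$, the following hold in the onset limit.*

1. *If $\mathcal N_{\rm f}\le\mathcal N_*^{1-\epsilon}$, then $h\ge1-o(1)$, uniformly over all $k$-body models.*
2. *If $\mathcal N_{\rm f}\ge\mathcal N_*^{1+\epsilon}$ and $\mathcal N_{\rm c}\to\infty$, then $h\to0$ for the truncated model, given independent samples and weights obeying (3) with fixed $\kappa$.*
3. *For the truncated model, $1+D_{\chi^2}=\mathcal N_*^{2+o(1)}$.*

Under these conditions, the best sample size over all pair potentials thus satisfies

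$$
\log\mathcal N_{\rm f}\sim\frac{27\pi^2}{700}\,\zeta^2\rho_*\,(q-q_2)^8L^3 .
$$

The gap between statements 2 and 3 is an instance of the known pessimism of variance estimates [10]. Statement 1 shows that closing this gap is the only available improvement of the leading exponent.

## V. Analysis of the weights

### A. Overview

We first prove an inequality for independent occupation variables. We then represent $p_{\rm m}$ exactly as a mixture of such systems. The representation does not involve the CG model, which is why the bounds are uniform over models.

### B. Independent occupation variables

**Lemma.** *For $r\ge2$ and $a\in(0,1)$ there is $v_0>0$ with the following property. Let $X_{bi}$, for $1\le b\le n$ and $1\le i\le r$, be independent Bernoulli variables of mean $p$. Let $g$ be any real polynomial of degree less than $r$, let $|v_b|\le v_0$, and put*

$$
Y=\exp\Big(g(X)+\sum_bv_b\prod_{i=1}^rX_{bi}\Big),\qquad \sigma^2=[p(1-p)]^r\sum_bv_b^2 .
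$$

*Then*

$$
\mathbb E\,Y^a\le(\mathbb E\,Y)^a\exp\big[-\tfrac12a(1-a)^2\sigma^2\big]. \tag{13}
$$

*Proof.* Absorbing terms of lower degree into $g$, write $Y=e^{g+S}$ with

$$
S=\sum_bS_b,\qquad S_b=v_b\prod_i(X_{bi}-p).
$$

The variances $\sigma_b^2$ of the $S_b$ sum to $\sigma^2$.

*Oscillatory averages.* Group the variables as $\xi_i=(X_{bi})_b$ and take two independent copies $\xi_i^0,\xi_i^1$ of each group. For $\omega\in\{0,1\}^r$, write $\xi^\omega=(\xi_1^{\omega_1},\dots,\xi_r^{\omega_r})$. The box norm of a complex function $f$ is defined by

$$
\|f\|^{2^r}=\mathbb E\prod_\omega f_\omega(\xi^\omega),
$$

where $f_\omega=f$ if $\sum_i\omega_i$ is even and $f_\omega=\bar f$ otherwise. One application of Cauchy–Schwarz in each group gives the standard inequality [11]

$$
|\mathbb E\,ff_1\cdots f_r|\le\|f\|,
$$

whenever $|f_i|\le1$ and $f_i$ does not depend on $\xi_i$.

Every monomial of $g$ omits at least one group. For real $y$, the function $e^{\mathrm iyg}$ is therefore a product of such $f_i$. Using also independence across $b$, we obtain for complex $\tau$

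$$
|\mathbb E\,e^{\mathrm iyg+\tau S}|\le\prod_b\|e^{\tau S_b}\|.
$$

Here $\|e^{\tau S_b}\|^{2^r}=\mathbb E\,e^Z$, where $Z=\sum_\omega\tau_\omega S_b(\xi^\omega)$ and $\tau_\omega$ is $\tau$ or $\bar\tau$ according to parity. The variables $S_b(\xi^\omega)$ have mean zero. They are uncorrelated, because a product of two different ones contains an independent centred factor. Hence

$$
\mathbb EZ=0,\qquad \mathbb EZ^2=2^r\sigma_b^2\operatorname{Re}(\tau^2),\qquad \mathbb E|Z|^2=2^r\sigma_b^2|\tau|^2.
$$

Suppose that $|\tau|\le\tau_0$ and $2^r\tau_0v_0\le1$. Then $|Z|\le2^r\tau_0v_0$, and $|e^Z-1-Z-Z^2/2|\le|Z|^3$. Taking expectations and using $1+x\le e^x$ yields

$$
|\mathbb E\,e^{\mathrm iyg+\tau S}|\le\exp\Big[\Big(\tfrac12\operatorname{Re}(\tau^2)+2^r\tau_0^3v_0\Big)\sigma^2\Big]. \tag{14}
$$

*Passage to positive weights.* For $M>0$, define on the strip $0\le\operatorname{Re}\alpha\le1$

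$$
\tau(\alpha)=1-(1-a)\frac{\sinh[M(1-\alpha)]}{\sinh[M(1-a)]},\qquad
F(\alpha)=e^{-\tau(\alpha)^2\sigma^2/2}\;\mathbb E\,e^{\alpha g+\tau(\alpha)S}.
$$

The function $\tau$ is bounded there by some $\tau_0(M,a)$. Thus $F$ is entire and bounded on the strip. On the left boundary, (14) gives

$$
|F|\le\exp(2^r\tau_0^3v_0\sigma^2).
$$

On the right boundary, $\operatorname{Re}\tau=1$ and $|\operatorname{Im}\tau|\le\theta$, where $\theta=1/\sinh[M(1-a)]$. Therefore

$$
|F|\le(\mathbb EY)\exp[-(1-\theta^2)\sigma^2/2].
$$

Hadamard's three-lines theorem bounds $|F(a)|$ by the product of these bounds, raised to the powers $1-a$ and $a$ respectively. Since $\tau(a)=a$, we have $F(a)=e^{-a^2\sigma^2/2}\,\mathbb EY^a$. It follows that

$$
\log\frac{\mathbb EY^a}{(\mathbb EY)^a}\le\Big[-\tfrac12a(1-a)+\tfrac12a\theta^2+2^r\tau_0^3v_0\Big]\sigma^2 .
$$

Choose $M$ large and then $v_0$ small, so that the last two terms in the bracket total at most $a^2(1-a)/2$. This proves (13). ∎

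### C. Decomposition of the fluid

Fix $a,p\in(0,1)$ and a length $\ell\ge6$, and take $v_0$ from the Lemma. Place $\lfloor L/(\ell+2)\rfloor^3$ cubic cells of side $\ell$ in the box, at mutual distances of at least two. Condition on the *exterior*, meaning all colloids outside the cells.

Because $2R\le2$, the contents of different cells are then independent. Let $\pi(G)$ be the conditional density of the contents $G$ of one cell. It also satisfies (6). Call $G$ *simple* if it contains exactly one cluster $T$, and $v(T)\le v_0$. Define

$$
J=\sup_G\sum_{I\subseteq G,\ |I|\le k}z^{r-|I|}\int 1_{\{I\cup D\text{ is a cluster}\}}\,dD,
\qquad \lambda=\frac1{1+Jp^{-r}} .
$$

The supremum is over admissible contents, and $D$ consists of $r-|I|$ points in the cell. The hard core bounds $|G|$, so $J$ is finite.

Consider the measure on pairs $(G_0,T)$ with density

$$
\tilde\pi(G_0,T)=\lambda p^{-r}\,\pi(G_0\cup T)\,1_{\{G_0\cup T\text{ is simple, with cluster }T\}}. \tag{15}
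$$

Keep all of $G_0$, and keep each point of $T$ independently with probability $p$. The resulting contents have density

$$
\sum_{I\subseteq G,\ |I|\le r}p^{|I|}(1-p)^{r-|I|}\int\tilde\pi(G\setminus I,\,I\cup D)\,dD. \tag{16}
$$

The terms with $|I|=r$ total $\lambda\pi(G)1_{\{G\text{ simple}\}}$. By (6), the others total at most $\lambda Jp^{-r}\pi(G)$. Hence (16) is at most $\pi(G)$, and in particular $\tilde\pi$ has mass at most one.

We can therefore sample $\pi$ exactly as follows. With probability equal to the mass of $\tilde\pi$, declare the cell *active*, draw $(G_0,T)$ proportionally to $\tilde\pi$, and thin $T$ as above. Otherwise draw the contents proportionally to the difference between $\pi$ and (16). Do this independently in each cell.

Let $\mathcal S$ record everything except the thinning decisions. Given $\mathcal S$, the configuration consists of a fixed set $\mathcal C_*$ and independently occupied sites. These form one cluster $T_b$ in each active cell $b$, and we call their occupations $X_{bi}$. Every choice of occupations is admissible, and the overall distribution of $\mathcal C$ is $p_{\rm m}$.

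Balls from different cells are disjoint. By inclusion–exclusion, $-\log p_{\rm m}$ is a polynomial of degree at most $k$ in $X$, plus $\sum_bv_b\prod_iX_{bi}$, where

$$
v_b=(-1)^k\zeta\,\Big|\bigcap_{x\in T_b}B_x\setminus\bigcup_{y\in\mathcal C_*}B_y\Big|,\qquad |v_b|\le v(T_b)\le v_0 . \tag{17}
$$

Now take any model (8) and fix a particle number $N_0$. Given $\mathcal S$, the function $p_{\rm c}1_{\{N=N_0\}}$ is the pointwise limit, as $j\to\infty$, of

$$
e^{-j(N-N_0)^2}\prod_{T\subseteq\mathcal C,\ |T|\le k}\max\{\phi_{N_0}(T),1/j\}.
$$

The logarithm of this expression has degree at most $k$ in $X$, since $k\ge2$. There are finitely many values of $X$, so (13) passes to the limit and applies to $Y=w^{-1}1_{\{N=N_0\}}$.

The hard core allows at most $2L^3$ values of $N_0$. Summing over them with Hölder's inequality gives our main estimate:

$$
\mathbb E[w^{-a}\mid\mathcal S]\le(2L^3)^{1-a}\;\mathbb E[w^{-1}\mid\mathcal S]^a\;e^{-a(1-a)^2\sigma^2/2}. \tag{18}
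$$

Here $\sigma^2=[p(1-p)]^r\sum_bv_b^2$ depends only on $\mathcal S$. Normalisation of $p_{\rm c}$ gives $\mathbb E\,w^{-1}\le1$.

### D. Fixed size ratio: proof of Theorem 1

Take $a=p=1/2$ and $\ell=6$. Averaging (18) and using Cauchy–Schwarz,

$$
\int\sqrt{p_{\rm m}p_{\rm c}}\,d\mathcal C=\mathbb E\,w^{-1/2}\le\big(2L^3\,\mathbb E\,e^{-\sigma^2/8}\big)^{1/2}. \tag{19}
$$

It remains to show that many cells contribute to $\sigma^2$.

Call a cluster *central* if it lies within distance one of the centre of its cell. Its balls do not meet those of the exterior. The partition function of a cell, relative to its empty state, is at most $e^{216z}$. For every exterior and every central $T$, therefore,

$$
\pi(T)\ge z^r\exp\big(-\tfrac{4\pi}3r\zeta-216z\big). \tag{20}
$$

Since $q>q_k$, a cluster exists. Under dilation its value of $v$ changes continuously and eventually vanishes. Some dilate thus has all distances greater than one and $0<v<v_0$. Translate it so that a common point of its balls is at the cell centre. A small neighbourhood $\mathcal O$ of this set consists of central clusters with $v_1\le v\le v_0$, for some $v_1>0$.

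By (15) and (20), each cell is active with $G_0=\emptyset$ and $T\in\mathcal O$ with probability at least $c_1>0$, whatever the exterior. In that case $|v_b|\ge v_1$. Conditional independence gives

$$
\mathbb E\,e^{-\sigma^2/8}\le\Big[1-c_1\big(1-e^{-4^{-r}v_1^2/8}\big)\Big]^{\lfloor L/8\rfloor^3}.
$$

Together with (19), this proves (9).

Jensen's inequality gives $\langle w\rangle_{\rm f}\ge\langle w^{-1/2}\rangle_{\rm f}^{-2}\ge e^{2cL^3}$. Markov's inequality gives $P_{\rm f}(w\le\Theta)\le\Theta^{1/2}e^{-cL^3}$. The bound on $h$ follows from (2) with $\Theta=e^{cL^3}$. ∎

### E. Onset limit: proof of Theorem 2

Let $(d,m)=(5/2,3)$ for $k=2$ and $(d,m)=(3,6)$ for $k=3$, so that $\nu=2d+m$. Appendix A proves (11), together with these facts for small $\delta$:

- **(G1)** The largest value of $v$ on clusters is $v_{\max}=O(\delta^d)$. The set of clusters has measure $O(\delta^mL^3)$, and $\int_{\rm clusters} v^2\,dT=[K_k\zeta^2+o(1)]s$.
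- **(G2)** Given at most $k$ points, the ways to complete them to a cluster within a fixed bounded region have measure $O(\delta)$.
- **(G3)** No $k+2$ balls of an admissible set have a common point.

Hold $a,p,\ell$ fixed while taking the onset limit. Eventually $v_{\max}\le v_0$. By (G2), $\lambda\to1$, and by (G3), $|v_b|=v(T_b)$. Below, $C$ denotes constants independent of $a,p,\ell$.

We first show that $\sigma^2$ captures almost all of $\Gamma$. The fully occupied active clusters contribute

$$
\Gamma'=\sum_bv_b^2\prod_iX_{bi}\le\Gamma .
$$

The mean of $\Gamma-\Gamma'$ has three parts.

1. Clusters not contained in a cell contribute at most $[C/\ell+o(1)]s$, by translation invariance of $p_{\rm m}$.
2. Clusters $T$ sharing their cell with another cluster $T'$ contribute $O(\delta s)$. To see this, sum over the possible intersections $T\cap T'$, integrate $T'\setminus T$ using (G2), and bound the correlation function by (6).
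3. Clusters in simple cells are counted in $\Gamma'$ with conditional probability $\lambda$, by the calculation after (16). The omitted ones contribute $(1-\lambda)O(s)=o(s)$.

Given $\mathcal S$, the mean of $\Gamma'$ is $\sigma^2/(1-p)^r$, and its variance is at most $v_{\max}^2$ times that mean. Since $\mathbb E\Gamma=O(s)$, we conclude that

$$
\mathbb E\,\big|\Gamma-(1-a)^2\sigma^2\big|\le\big[C(\ell^{-1}+p+a)+o(1)\big]s. \tag{21}
$$

Next, (18) and Jensen's inequality give $\mathbb E\big[w^{-a}e^{a(1-a)^2\sigma^2/2}\big]\le2L^3$. By Markov's inequality,

$$
\operatorname{Prob}\Big(\log w\le\tfrac12(1-a)^2\sigma^2-\tfrac12\epsilon s\Big)\le2L^3e^{-a\epsilon s/2}\to0. \tag{22}
$$

Neither bound depends on the model. Together they show that the upper limit of the left side of (10) is at most $C(\ell^{-1}+p+a)/\epsilon$. Letting $\ell\to\infty$ and $a,p\to0$ proves (10).

Finally, take cells with $\ell=6$, and sum $v(T)^2$ over those whose entire contents are one central cluster $T$. This sum is at most $\Gamma$. Given the exterior, its terms are independent. Its conditional mean is at least a positive constant times $s$, by (20) and (G1). Its conditional variance is at most $v_{\max}^2$ times that mean. Chebyshev's inequality gives $P_{\rm f}(\Gamma\ge cs)\to1$. ∎

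### F. Optimality of truncation: proof of Theorem 3

Let $f,f'$ be functions on clusters, bounded in modulus by $f_{\max},f'_{\max}$. In the covariance of their sums, separate identical clusters, distinct clusters sharing a colloid, and disjoint clusters.

The correlation functions of $p_t$ of each fixed order are uniformly bounded (Appendix B). By (G1) and (G2), the second class contributes $O(f_{\max}f'_{\max}\delta^{m+1}L^3)$. By (G1) and (12), the third contributes $O(f_{\max}f'_{\max}\delta^{2m}L^3)$ after subtraction of the product of means. Thus, uniformly in $t$,

$$
\operatorname{Cov}_t\Big(\sum_Tf,\sum_Tf'\Big)=\Big\langle\sum_Tff'\Big\rangle_t+O\big(f_{\max}f'_{\max}\delta^{m+1}L^3\big).
$$

Taking $f,f'\in\{v,v^2\}$ gives

$$
\operatorname{Var}_tU=\langle\Gamma\rangle_t+o(s),\qquad
\frac{d}{dt}\langle\Gamma\rangle_t=\operatorname{Cov}_t(\Gamma,U)=o(s),\qquad
\operatorname{Var}_t\Gamma=o(s). \tag{23}
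$$

In particular, $\Gamma=\langle\Gamma\rangle_{\rm f}+o(s)$ in $P_{\rm f}$-probability. Theorem 2 shows that $\langle\Gamma\rangle_{\rm f}$ is of order exactly $s$. Statement 1 now follows from (10) and (2), with $\Theta=\mathcal N_*^{1-\epsilon/2}$.

For the truncated model, put $\psi(t)=\log\langle e^{tU}\rangle_0$. By (23), $\psi''(t)=\langle\Gamma\rangle_{\rm f}+o(s)$ throughout $[0,2]$. We have $\log w=U-\psi(1)$, so

$$
\langle\log w\rangle_{\rm f}=\int_0^1t\,\psi''(t)\,dt=\tfrac12\langle\Gamma\rangle_{\rm f}+o(s),\qquad
\operatorname{Var}_{\rm f}(\log w)=O(s).
$$

Chebyshev's inequality and (4), with $\Theta=\mathcal N_*^{1+\epsilon/2}$, prove statement 2. Statement 3 follows from

$$
\log(1+D_{\chi^2})=\psi(2)-2\psi(1)=\int_0^2\min(t,2-t)\,\psi''(t)\,dt=\langle\Gamma\rangle_{\rm f}+o(s).\qquad∎
$$

## VI. Conclusion

For the AO mixture with $q\le1$, geometry alone decides whether a $k$-body model can avoid an exponential sample size in the TL method. For $q\le q_k$, truncation is exact. For $q>q_k$, every such model has exponentially small overlap with the true distribution. Near the first two thresholds, and under the clustering condition, truncation already achieves the best leading exponent.

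These bounds concern the worst bounded observable. For a truncated model, the observable in (2) tests whether the neglected energy lies below a given level. A particular quantity, such as the histogram of $N$, may still be accurate with fewer samples.

The constant supplied by our proof of Theorem 1 is very small, so it puts no practical restriction on the box sizes of Ref. [1]. We have also not proved a matching upper bound at criticality, where (12) is not expected to hold.

The class (8) includes machine-learned potentials that are sums of terms of bounded body order. It does not include general nonlinear functions of local environments, and our bounds do not apply to methods that move the colloids during the correction. Together with raising the body order, these are possible ways around the exponential cost.

## Appendix A: Geometry of clusters

**Thresholds.** If $r$ admissible points lie in a closed ball of radius $R$, then

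$$
\binom r2\le\sum_{i<j}|x_i-x_j|^2\le r^2R^2 . \tag{A1}
$$

The regular triangle and tetrahedron attain equality, with radii $R_2=1/\sqrt3$ and $R_3=\sqrt{3/8}$. Among five vectors in three dimensions, two have nonnegative inner product [12]. Five admissible points therefore require radius at least $1/\sqrt2$, which vertices of an octahedron attain. This gives $q_2,q_3,q_4$ and (G3).

For $k=2,3$ and $R=R_k+\delta/2$, (A1) forces each of the $m=\binom r2$ edges of a cluster to have length $1+g_j$, with $0\le g_j=O(\delta)$. Any added point thus lies in a shell of thickness $O(\delta)$ around another point of the cluster. This gives (G2).

**Overlap volumes.** The circumradius $R_T$ is a smooth function of the edges near the regular simplex. Symmetry and homogeneity give

$$
u:=R-R_T=\frac\delta2-\frac{R_k}{m}\sum_jg_j+O(\delta^2).
$$

Let $e_i$ be the unit vectors from the circumcentre to the vertices. A point at displacement $y$ from the circumcentre lies in all the balls exactly when

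$$
-e_i\cdot y+\frac{|y|^2}{2R_T}<u+\frac{u^2}{2R_T}\quad\text{for every }i .
$$

The $e_i$ are close to those of the regular simplex and positively span its plane or space. Hence the overlap is empty for $u\le0$. For $u>0$, the component of $y$ in that span is $O(u)$, so its square is negligible.

For $k=3$, the overlap is asymptotically a regular tetrahedron of inradius $u$, with volume $8\sqrt3\,u^3$. For $k=2$, its section at height $y_\perp$ is asymptotically an equilateral triangle of inradius $u-y_\perp^2/(2R_2)$. The leading volume is

$$
3\sqrt3\int\Big(u-\frac{y_\perp^2}{2R_2}\Big)_+^2dy_\perp=\frac{16\sqrt3}5\sqrt{2R_2}\;u^{5/2}.
$$

Thus $v=[1+o(1)]\,\zeta\gamma_ku_+^d$ uniformly, with $\gamma_2^2=512\sqrt3/25$ and $\gamma_3^2=192$.

**Integration over clusters.** Fix one vertex and integrate over orientations. The remaining labelled positions have measure $[\Omega_k+O(\delta)]\prod_jdg_j$. Bipolar coordinates give $\Omega_2=8\pi^2$. A fourth vertex has two mirror positions, each with Jacobian $\sqrt2$, so $\Omega_3=16\sqrt2\,\pi^2$. The beta integral gives

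$$
\int_{g_j\ge0}\Big(\frac\delta2-\frac{R_k}m\sum_jg_j\Big)_+^{2d}\prod_jdg_j=\Big(\frac m{R_k}\Big)^m\frac{(2d)!}{\nu!}\Big(\frac\delta2\Big)^\nu .
$$

These formulae establish (G1), with

$$
K_k=\frac{\Omega_k\gamma_k^2}{r!}\Big(\frac m{R_k}\Big)^m\frac{(2d)!}{2^\nu\,\nu!},
$$

which evaluates to the constants in (11).

Finally, $\langle\Gamma\rangle_{\rm f}=\int v(T)^2\rho(T)\,dT$, where $\rho(T)=\langle p_{\rm m}(\mathcal C\cup T)/p_{\rm m}(\mathcal C)\rangle_{\rm f}$. Move a cluster by $O(\delta)$ to a regular unit simplex. The ratio inside this average changes by $O(\delta)$, unless a colloid lies in one of the shells swept out by the hard cores. That event has probability $O(\delta)$, and the ratio is bounded by $z^r$. The orientational average of $\rho(T)$ is therefore $\rho_*+O(\delta)$, uniformly in $L$. This proves (11).

## Appendix B: Clustering for dilute colloids

Inserting a colloid creates a bounded number of clusters, so it changes $U$ by $O(v_{\max})$. Since $p_t\propto p_{\rm m}e^{(t-1)U}$, (6) gives, for small $\delta$ and any $z$,

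$$
b_t(x\mid\mathcal C):=\frac{p_t(\mathcal C\cup\{x\})}{p_t(\mathcal C)}\le2z .
$$

In particular, $\rho_t(D)\le(2z)^{|D|}$. The ratio $b_t$ depends only on colloids within distance two of $x$.

We now use the ancestor construction of Fernández, Ferrari and Garcia [13]. Candidate particles arrive as a space–time Poisson process of rate $2z$, with independent exponential lifetimes of mean one. Each is accepted with probability $b_t/(2z)$, evaluated using the accepted particles alive at its birth. In a finite box there are arbitrarily early times with no living candidates, so the process is well defined. By detailed balance, its state at time zero has law $p_t$.

The *parents* of a candidate are the candidates alive at its birth within distance two. Consider chains of $n$ successive parents, starting from a candidate alive at time zero in a fixed bounded region. Their expected number is at most $C\vartheta^n$, where

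$$
\vartheta=2z\cdot\frac{32\pi}3<1\qquad\text{for }z\le1/100 .
$$

Except with probability $C\vartheta^n$, the configuration in that region is unchanged by deleting all candidates farther than $2n$ from it. For regions more than $4n$ apart, these restricted constructions are independent. Covariances of bounded local functions therefore decay exponentially with distance, uniformly in $t$, $L$ and small $\delta$.

For a cluster $T$, the ratio $p_t(\mathcal C\cup T)/p_t(\mathcal C)$ is such a function, with mean $\rho_t(T)$. For two clusters more than distance two apart, the mean of the product of their ratios is $\rho_t(T\cup T')$. The integrand in (12) is thus bounded at short distances and decays exponentially at long distances, which proves (12).
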